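# Conservative Kantorovich–Kernel Neural Operators: Two Moments Determine the Network at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the first two moments of a Kantorovich–kernel neural operator determine its deep compositions when these moments are only continuous, so that the limiting transport equation may have many solutions. We prove that they do for periodic operators that preserve integrals and obey a two-sided kernel bound. The compositions follow one drift–diffusion equation in $L^2$, uniformly over all depths, with no continuity assumed of the kernel. For moments of Hölder class $C^\gamma$, $0<\gamma\le1$, the error is $O(n^{-2\gamma/(1+\gamma)})$, and this order is exact for networks with varying layers. Counterexamples show that neither preservation of integrals nor the lower kernel bound can be omitted.

## 1. Introduction

Iterates of positive linear operators are usually studied through Trotter's theorem [2, 17]. A Voronovskaya formula identifies a differential operator, and the iterates converge to its semigroup. This method needs a well-posed limit problem.

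Recently, He [11] introduced the *Kantorovich–kernel neural operators* (KKNO)
$$\mathcal L_nf(x)=\int_{\mathbb R^d}f(x-u/n)K_n(x,u)\,du .$$
Here $K_n(x,\cdot)$ is a probability density with first moment $a(x)/n$ and second moment matrix $b(x)/n^2$, where $a$ and $b$ are bounded and continuous. The guiding idea of [11] is that $a$ and $b$ control the deep compositions $\mathcal L_n^m$.

Under this normalization, one layer changes a Lipschitz function by $O(n^{-2})$. Thus $\lfloor tn\rfloor$ layers converge to the identity, rather than to the diffusion stated in [11, Theorem 6.1]. The first nontrivial depth is $tn^2$, where the formal limit is
$$\partial_tF+a\cdot\nabla F=0. \tag{1.1}$$
For continuous $a$, equation (1.1) can be ill posed. Even for Hölder continuous divergence-free fields, vanishing viscosity may fail to select a solution [5, 10], and it may dissipate a fixed amount of energy in the limit [12].

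This paper answers the question that then arises: *when the limit equation does not determine the output of a deep network, do the two moments still determine it?* The answer depends on a property of Kantorovich's original operators that is not imposed in [11], namely preservation of integrals. We work on the torus and obtain three results.

First, for integral-preserving kernels with a two-sided bound, the answer is yes. Any two such sequences with the same continuous moments satisfy
$$\lim_{n\to\infty}\ \sup_{m\ge0}\|\mathcal L_n^mf-\widetilde{\mathcal L}_n^mf\|_{L^2}=0\qquad(f\in L^2),$$
whether or not either sequence has a limit. Second, we bound the error by moduli of continuity and determine its exact order on Hölder classes. Third, the answer becomes no, already at depth of order $n^2$, if either preservation of integrals or the lower kernel bound is removed.

The closest earlier work concerns modified equations [18] and upwind schemes. Diffusion approximations in the present scaling are known on bounded time intervals for regular coefficients [14], and uniformly in time under smoothness and strong convexity [9, 13]. Upwind error estimates are known for Lipschitz [8] and Sobolev [15] fields. All these results concern well-posed limit dynamics. Our argument uses no stability of the limit. Instead, it charges the error of each layer to the energy that the layer dissipates.

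Section 2 defines the operator class, and Section 3 studies the modified equation. Section 4 proves a Voronovskaya-type estimate, and Section 5 proves the main theorem. Sections 6 and 7 contain the lower bound and the counterexamples. Section 8 gives interpretation and comparisons.

## 2. Conservative Kantorovich–Kernel Neural Operators

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The norm and inner product of $L^2(\mathbb T^d)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put
$$h=n^{-2},\qquad \kappa(x,v)=n^{-d}K_n(x,v/n).$$
A KKNO then takes the form
$$Lf(x)=\int_{\mathbb R^d}f(x-hv)\kappa(x,v)\,dv .$$
The kernel $\kappa$ is measurable and periodic in $x$. The conditions of [11] become
$$\kappa\ge0,\quad\int\kappa\,dv=1,\qquad\int v\kappa\,dv=a(x),\qquad\int vv^\top\kappa\,dv=b(x), \tag{K1–K3}$$
with $a$ and $b$ continuous. Fix $\lambda>0$ and a function $E\ge0$ with $\int(1+|v|^3)E\,dv<\infty$. We add two conditions:
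$$\text{Conservation:}\quad\int_{\mathbb T^d}Lf=\int_{\mathbb T^d}f\quad(f\in L^1), \tag{K4}$$
$$\text{Kernel bounds:}\quad\lambda\mathbf 1_{\{|v|\le\lambda\}}\le\kappa(x,v)\le E(v). \tag{K5}$$

**Definition 2.1.** A *conservative KKNO* is a sequence $\{\mathcal L_n\}$ satisfying (K1)–(K5), with $a,b,\lambda,E$ independent of $n$. A *layer of step $h$* is a single operator satisfying (K1)–(K5) and, in the sense of distributions,
$$\operatorname{div}a=0,\qquad\sum_{i,j}\partial_i\partial_jb_{ij}=0. \tag{2.1}$$

Through Theorem 5.1, the constants $c,C>0$ depend only on $d,\lambda,E$. For $\xi\in2\pi\mathbb Z^d$, let $\widehat\phi(\xi)$ be the Fourier coefficients of $\phi$, and set
$$[\phi]^2=\sum_\xi\min(h|\xi|,1)^2|\widehat\phi(\xi)|^2 .$$
Let $[w]_*\in[0,\infty]$ be the least constant such that $|\langle\phi,w\rangle|\le[w]_*[\phi]$ for all $\phi$. Then $[w]\le\|w\|\le[w]_*$, with equalities if the spectrum of $w$ lies in $h|\xi|\ge1$.

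**Proposition 2.2.**

(i) (Moment identities) Every member of a conservative KKNO is a layer.

(ii) (Ellipticity) Every layer satisfies $|a|+|b|\le C$ and $\Sigma:=b-aa^\top\ge cI$.

(iii) (Accumulation of errors) If $L_k$ are layers of step $h$ and $e_{k+1}=L_ke_k+w_k$, then
$$\sup_m\|e_m\|^2\le\|e_0\|^2+C\sum_k[w_k]_*^2 .$$

*Proof.* (i) For smooth $\phi$, Taylor's formula and (K4) give
$$0=-h\int a\cdot\nabla\phi+\frac{h^2}2\int b:\nabla^2\phi+O(h^3).$$
Letting $h\to0$ shows that both integrals vanish.

(ii) The upper bound follows from (K5). For a unit vector $e$, symmetry of the ball gives
$$e^\top\Sigma e=\int((v-a)\cdot e)^2\kappa\,dv\ge\lambda\int_{|v|\le\lambda}(v\cdot e)^2\,dv .$$

(iii) Applying (K4) to $\phi^2$, we obtain
$$\|\phi\|^2-\|L\phi\|^2=\frac12\iiint\big(\phi(x-hv)-\phi(x-hv')\big)^2\kappa(x,v)\kappa(x,v')\,dv\,dv'\,dx\ge c[\phi]^2 .$$
For the inequality, restrict to $|v|,|v'|\le\lambda$ and use Parseval's identity. Also
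$$\|L\phi-\phi\|\le\int E(v)\|\phi(\cdot-hv)-\phi\|\,dv\le C[\phi],$$
so $[L\phi]\le C[\phi]$. Therefore
$$\|e_{k+1}\|^2\le\|e_k\|^2-c[e_k]^2+C[e_k][w_k]_*+[w_k]_*^2\le\|e_k\|^2+C[w_k]_*^2 .$$
Summing over $k$ completes the proof. ∎

**Example 2.3** (Sigmoidal kernel). Let $q$ be the derivative of the logistic sigmoid, and let $M_3$ be the centered quadratic B-spline. Put
$$G(v)=\prod_{i=1}^d(M_3*q)(v_i).$$
This is a positive even density with exponential decay and covariance $\sigma^2I$ for some $\sigma>0$. It satisfies $|\partial_iG|\le G$ and $|\partial^\alpha G|\le C_\alpha G$.

Let $a$ be continuous and divergence free, with $\sum_i|a_i|\le\frac12$. The kernel
$$\kappa(x,v)=G(v)-a(x)\cdot\nabla G(v) \tag{2.2}$$
lies between $G/2$ and $3G/2$, and its moments are $a$ and $b=\sigma^2I$. With $G_h=h^{-d}G(\cdot/h)$, the operator is
$$Lf=G_h*f-h\operatorname{div}\big(a\,(G_h*f)\big), \tag{2.3}$$
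so (K4) holds. Dilating $G$ removes the restriction on the size of $a$. Thus every continuous divergence-free field is the drift of a conservative KKNO.

## 3. The Modified Equation

We now describe the equation that a network follows. We then show that very little of its energy is dissipated at scales comparable to $h$, where the shape of the kernel matters.

For moments satisfying (2.1), define
$$\mathcal Du=b:\nabla^2u-\operatorname{div}(aa^\top\nabla u),\qquad\mathcal G=-a\cdot\nabla+\frac h2\mathcal D .$$
The next lemma uses a standard device from the theory of divergence-free drifts; see [16].

**Lemma 3.1.** Let $b$ be bounded and symmetric, with $\sum\partial_i\partial_jb_{ij}=0$. For smooth $\phi$ and $u$,
$$|\langle\phi,b:\nabla^2u\rangle|\le C\|b\|_\infty\|\nabla\phi\|\|\nabla u\|,\qquad\langle u,b:\nabla^2u\rangle=-\int b\nabla u\cdot\nabla u .$$

*Proof.* Sum over repeated indices, and put $w_j=\partial_ib_{ij}$ and $H_{ij}=\Delta^{-1}(\partial_iw_j-\partial_jw_i)$. The matrix $H$ is antisymmetric. Its entries are combinations of second-order Riesz transforms of $b$, so $\|H\|_{BMO}\le C\|b\|_\infty$. Since $\operatorname{div}w=0$, we have $\partial_iH_{ij}=w_j$, and hence
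$$\langle\phi,b:\nabla^2u\rangle=-\int(b-H)_{ij}\,\partial_i\phi\,\partial_ju .$$
Taking $\phi=u$ gives the identity.

By [4], the function $\partial_i\phi\,\partial_ju-\partial_j\phi\,\partial_iu$ has norm at most $C\|\nabla\phi\|\|\nabla u\|$ in the Hardy space $\mathcal H^1$. Duality with $BMO$ gives the inequality. The periodic case reduces to the Euclidean one by subtracting means, cutting off, and using Poincaré's inequality. ∎

Thus $\mathcal D$ extends to a map $H^1\to H^{-1}$ with $-\langle u,\mathcal Du\rangle=\int\Sigma\nabla u\cdot\nabla u$.

Let $L_0,L_1,\dots$ be layers of step $h$, with moments $a_k,b_k$ and corresponding operators $\mathcal G_k$. Their *modified equation* is
$$\partial_tF=\mathcal G_kF\quad\text{on }I_k=[kh,(k+1)h],\qquad F(0)=f\in L^2. \tag{3.1}$$
By the standard theory of coercive forms, it has a unique solution in $C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^1)$. Since $\operatorname{div}a_k=0$, the energy identity gives
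$$h\int_0^\infty\|\nabla F\|^2dt\le C\|f\|^2. \tag{3.2}$$

We use the moduli of continuity
$$\omega(r)=\sup_k\sup_{|x-y|\le r}\big(|a_k(x)-a_k(y)|+|b_k(x)-b_k(y)|\big),\qquad\omega(f,r)_2=\sup_{|z|\le r}\|f(\cdot-z)-f\| .$$
Note that $\omega\le C$ and $\omega(tr)\le(1+t)\omega(r)$.

Fix a smooth radial function $0\le\chi\le1$ that equals $1$ for $|\xi|\le1$ and vanishes for $|\xi|\ge2$. Let $P_r$ be the Fourier multiplier $\chi(r\xi)$. It is convolution with $\varphi_r=r^{-d}\varphi(\cdot/r)$ for a Schwartz function $\varphi$. Put $Q_r=I-P_{2r}$.

**Proposition 3.2** (Dissipation at small scales). For $r\ge h$, let
$$\varepsilon_r=\omega(f,r)_2+\min\{1,r\omega(r)/h\}\|f\| .$$
Then
$$h\int_0^\infty\|\nabla Q_rF\|^2dt+\Big(\frac hr\Big)^2\sum_{k\ge0}\sup_{I_k}\|Q_rF\|^2\le C\varepsilon_r^2 .$$

*Proof.* Put $g=Q_rF$. Its spectrum lies in $|\xi|\ge1/(2r)$, so $\|g\|\le2r\|\nabla g\|$. On $I_k$, write $\mathcal G=\mathcal G_k$, and let $\mathcal G^z$ be the operator with coefficients translated by $z$. Then
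$$(Q_r\mathcal G-\mathcal GQ_r)F=\int\varphi_{2r}(z)\,(\mathcal G-\mathcal G^z)\big[F(\cdot-z)\big]\,dz .$$
Lemma 3.1 applies to $b_k-b_k(\cdot-z)$. Hence
$$\frac12\frac d{dt}\|g\|^2=-\frac h2\int\Sigma_k\nabla g\cdot\nabla g+\Theta, \tag{3.3}$$
where
$$|\Theta|\le C\omega(r)\big(\|g\|+h\|\nabla g\|\big)\|\nabla F\|\le Cr\omega(r)\|\nabla g\|\|\nabla F\| .$$
Young's inequality and (3.2) yield
$$h\int_0^\infty\|\nabla g\|^2dt\le C\|Q_rf\|^2+C\big(r\omega(r)/h\big)^2\|f\|^2 .$$
The left side is also at most $C\|f\|^2$ by (3.2), and $\|Q_rf\|\le C\omega(f,r)_2$. This bounds the first term.

For the second term, (3.3) gives
$$\sup_{I_k}\|g\|^2\le\frac1h\int_{I_k}\|g\|^2+\int_{I_k}\Big|\frac d{dt}\|g\|^2\Big|\le C\int_{I_k}\Big(\frac{r^2}h\|\nabla g\|^2+h\,\omega(r)^2\|\nabla F\|^2\Big)dt .$$
Multiply by $(h/r)^2$, sum over $k$, and use $\omega(r)\|f\|\le C\varepsilon_r$. ∎

The commutator identity used here is of the kind familiar from [6].

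## 4. A Voronovskaya-Type Estimate

Taylor's formula bounds the remainder of a layer in $L^2$, whereas Proposition 2.2(iii) requires the stronger norm $[\cdot]_*$. We cannot integrate by parts in $x$, since the kernel is only measurable. Conservation supplies the missing cancellation, much as the condition $T^*1=0$ does for singular integrals [7].

For a layer $L$, write
$$Ru=Lu-u+h\,a\cdot\nabla u-\frac{h^2}2\,b:\nabla^2u .$$

**Theorem 4.1** (Voronovskaya-type estimate). If $r\ge h$ and the spectrum of $u$ lies in $|\xi|\le2/r$, then
$$[Ru]_*\le C(h/r)^2\|u\| .$$

*Proof.* Set $T_zu(x)=u(x-z)-u(x)+z\cdot\nabla u(x)-\frac12z^\top\nabla^2u(x)z$. By (K1)–(K3),
$$Ru(x)=\int T_{hv}u(x)\,\kappa(x,v)\,dv .$$
Therefore $\|Ru\|\le C(h/r)^3\|u\|$ by (K5) and Bernstein's inequality.

Given $\phi$, let $\psi=P_r\phi$. Then $\|\phi-\psi\|\le(r/h)[\phi]$ and $h\|\nabla\psi\|\le2[\phi]$. The first inequality gives the required bound for $\langle\phi-\psi,Ru\rangle$.

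By (K4) and (2.1), $\int R(\psi u)=0$. Hence
$$|\langle\psi,Ru\rangle|\le\int E(v)\,\|T_{hv}(\psi u)-\psi T_{hv}u\|_{L^1}\,dv. \tag{4.1}$$
We claim that
$$\|T_z(\psi u)-\psi T_zu\|_{L^1}\le C|z|^3r^{-2}\|\nabla\psi\|\|u\|. \tag{4.2}$$
The function on the left is $p(1)-p(0)-p'(0)-\frac12p''(0)$, where
$$p(s)=\big(\psi(x-sz)-\psi(x)\big)u(x-sz).$$
For $0\le s\le1$, the Leibniz rule and the Cauchy–Schwarz and Bernstein inequalities give
$$\|p'''(s)\|_{L^1}\le C\big(|z|^3r^{-2}+|z|^4r^{-3}\big)\|\nabla\psi\|\|u\| .$$
This proves (4.2) for $|z|\le r$. For $|z|>r$, use $p(0)=0$ and
$$\|p(1)\|_{L^1}+\|p'(0)\|_{L^1}+\|p''(0)\|_{L^1}\le C\big(|z|+|z|^2/r\big)\|\nabla\psi\|\|u\| .$$
Substituting (4.2) into (4.1) gives $|\langle\psi,Ru\rangle|\le C(h/r)^2[\phi]\|u\|$. ∎

## 5. Quantitative Convergence of Deep Compositions

We can now compare a network with its modified equation. The layers may all be different, and no regularity in the layer index is required.

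**Theorem 5.1** (Approximation at every depth). Let $L_0,L_1,\dots$ be layers of step $h$, let $f\in L^2(\mathbb T^d)$, and let $F$ solve (3.1). Then
$$\sup_{m\ge0}\|L_{m-1}\cdots L_0f-F(mh)\|\le C\,\mathcal E_h(f),$$
where $C=C(d,\lambda,E)$ and
$$\mathcal E_h(f)=\sum_{j\ge0}2^{-j}\Big(\omega(f,2^jh)_2+\min\{1,2^j\omega(2^jh)\}\|f\|\Big).$$

*Proof.* Sums over $r$ run through $h,2h,4h,\dots$. Put
$$N_k=\sum_r\Big(\frac hr\Big)^2\sup_{I_k}\|Q_rF\|+\Big(h\int_{I_k}\|\nabla Q_hF\|^2\Big)^{1/2}+\omega(h)\Big(h\int_{I_k}\|\nabla F\|^2\Big)^{1/2}.$$
By Minkowski's inequality, Proposition 3.2 and (3.2),
$$\Big(\sum_kN_k^2\Big)^{1/2}\le C\sum_r\frac hr\,\varepsilon_r=C\,\mathcal E_h(f). \tag{5.1}$$
Let $P=P_h$ and $u=PF$. We shall prove
$$\big[L_ku(kh)-u((k+1)h)\big]_*\le CN_k. \tag{5.2}$$

Fix $k$, drop it from the moments, and use the time variable $s=t/h-k\in[0,1]$. Write $u_0$ and $u_1$ for the values of $u$ at $s=0$ and $s=1$. Define
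$$Aw=h\operatorname{div}(aw),\qquad B=h^2\mathcal D .$$
Then $F'=(-A+\frac12B)F$, and $A^2+B=h^2b:\nabla^2$ on smooth functions. Since $h\|\nabla P\phi\|\le2[\phi]$, duality and Lemma 3.1 give
$$[PAw]_*\le C\|w\|,\qquad[PBw]_*\le Ch\|\nabla w\|. \tag{5.3}$$

*Step 1: spatial bounds.* We have the finite decomposition
$$u=\int F+\sum_r(P_r-P_{2r})F,\qquad\|(P_r-P_{2r})F\|\le\|Q_rF\| .$$
Theorem 4.1 and Bernstein's inequality therefore imply
$$[Ru_0]_*+\sup_sh^2\|\nabla^2u\|\le CN_k. \tag{5.4}$$
The equation gives $h\|\nabla u'\|\le2\|u'\|\le Ch\|\nabla F\|$. It follows that $\sup_s\|\nabla u\|\le C\int_0^1\|\nabla F\|\,ds$, and so $\sup_s\omega(h)h\|\nabla u\|\le CN_k$.

Let $W$ be $Au=h\,a\cdot\nabla u$ or a component of $a\,Au$. The preceding bounds give
$$\|W(\cdot-z)-W\|\le C(1+|z|/h)N_k .$$
The convolution kernels of $I-P$ and $h\nabla P$ have total mass zero. Hence, for every $s$,
$$\|(I-P)W\|+h\|\nabla PW\|\le CN_k. \tag{5.5}$$
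Since $Bu=h^2b:\nabla^2u-h\operatorname{div}(a\,Au)$, we also get $\|PBu\|\le CN_k$.

*Step 2: expansion in time.* Note that $\|F-u\|\le h\|\nabla(F-u)\|\le h\|\nabla Q_hF\|$. By (5.3),
$$u'=-PAu+\tfrac12PBu+\varrho,\qquad\int_0^1[\varrho]_*\,ds\le CN_k. \tag{5.6}$$
Every term here has spectrum in $|\xi|\le2/h$. Apply $h\nabla$, using (5.5) for the first term on the right and Bernstein's inequality for the others. After integration in $s$, this gives
$$\sup_sh\|\nabla(u(s)-u_0)\|\le CN_k. \tag{5.7}$$
By (5.5) and (5.7), $\|PAu(s)-Au_0\|\le CN_k$. Integrating (5.6) in $L^2$ now gives
$$\sup_s\|u(s)-u_0+sAu_0\|\le CN_k. \tag{5.8}$$

Return to (5.6). Replace $u$ by $u_0-sAu_0$ in the term $PAu$, and by $u_0$ in the term $PBu$. By (5.3), (5.7) and (5.8), integration over $[0,1]$ yields
$$\Big[u_1-u_0-P\Big(-Au_0+\frac{h^2}2b:\nabla^2u_0\Big)\Big]_*\le CN_k .$$
We may delete $P$ from this inequality by (5.4) and (5.5), because $[(I-P)w]_*=\|(I-P)w\|$. Together with the bound on $Ru_0$ in (5.4), this proves (5.2).

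*Step 3: summation.* Apply Proposition 2.2(iii) to $e_k=L_{k-1}\cdots L_0f-u(kh)$. Since $\|e_0\|\le C\omega(f,h)_2$, inequalities (5.1) and (5.2) give $\sup_m\|e_m\|\le C\mathcal E_h(f)$. Finally,
$$\|F(mh)-u(mh)\|\le\|Q_hF(mh)\|\le N_m\le C\mathcal E_h(f).\qquad∎$$

**Corollary 5.2** (Two moments determine the network). Let $\{\mathcal L_n\}$ and $\{\widetilde{\mathcal L}_n\}$ be conservative KKNO with the same continuous moments. For $1\le p<\infty$ and $f\in L^p(\mathbb T^d)$,
$$\lim_{n\to\infty}\sup_{m\ge0}\|\mathcal L_n^mf-\widetilde{\mathcal L}_n^mf\|_{L^p}=0 .$$

*Proof.* The two networks have the same modified equation, and $\mathcal E_h(f)\to0$ for $f\in L^2$ by dominated convergence. The operators are contractions on every $L^p$ by (K1) and (K4). The claim follows for bounded $f$ by interpolation, and for general $f$ by density. ∎

**Corollary 5.3** (Hölder moments). Let $0<\gamma\le1$. If $\omega(r)\le Mr^\gamma$ and $\omega(f,r)_2\le Mr^{1/2}$ for all $r>0$, then
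$$\sup_{m\ge0}\|L_{m-1}\cdots L_0f-F(mh)\|\le C'n^{-2\gamma/(1+\gamma)},$$
where $C'$ depends only on $d,\lambda,E,\gamma,M$ and $\|f\|$.

*Proof.* Splitting the sum at $2^j=h^{-\gamma/(1+\gamma)}$ gives
$$\sum_j\min\{2^{-j},M(2^jh)^\gamma\}=O\big(h^{\gamma/(1+\gamma)}\big).$$
The terms containing $\omega(f,\cdot)_2$ sum to $O(h^{1/2})$, which is no larger. ∎

**Example 5.4** (Anomalous dissipation). The diffusion in (3.1) cannot be discarded, even at depth of order $n^2$. For each $\gamma<1$, Johansson and Sorella [12] construct an autonomous divergence-free field $w\in C^\gamma(\mathbb T^2)$ and a datum $f$ with the following property. The solutions of $\partial_t\theta_\nu+w\cdot\nabla\theta_\nu=\nu\Delta\theta_\nu$, $\theta_\nu(0)=f$, satisfy $\liminf_{\nu\to0}\|\theta_\nu(1)\|<\|f\|$.

Use the kernel (2.2) with $a=w/T$, where $T$ is a large integer. Then $F(Tt)$ has drift $w$ and diffusion matrix $\nu_n(I-ww^\top/(\sigma T)^2)$ in divergence form, where $\nu_n=T\sigma^2/(2n^2)$. For $\nu/\nu_n\in[\frac12,2]$, the energy estimate for the difference gives
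$$\|F(T)-\theta_\nu(1)\|\le C_w\big(T^{-2}+|\nu/\nu_n-1|\big)\|f\| .$$
Since $\nu_{n+1}/\nu_n\to1$, Theorem 5.1 shows that, for $T$ large,
$$\liminf_{n\to\infty}\|\mathcal L_n^{Tn^2}f\|<\|f\| .$$
By Corollary 5.2, the same loss occurs for *every* conservative KKNO with these moments.

## 6. Sharpness of the Rate

The exponent in Corollary 5.3 has a simple origin. A $C^\gamma$ drift can carry a smooth input down to the scale $\ell=h^{1/(1+\gamma)}$ before diffusion removes it. At that scale, the third moment of the kernel has relative effect $h/\ell$.

To prove this we use the mixing construction of Alberti, Crippa and Mazzucato [1], in the form given in [3, Section 4]. For $j\ge0$, there are smooth functions $\rho_j$ and smooth divergence-free fields $w_j$ on $[0,1]\times\mathbb T^2$ such that
$$\partial_s\rho_j+w_j\cdot\nabla\rho_j=0,\qquad\rho_j(1)=\rho_{j+1}(0),\qquad\int\rho_j=0,\qquad\|\rho_j\|=1,$$
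and, uniformly in $s$,
$$\|\nabla\rho_j\|_\infty\le C5^j,\quad\|\rho_j\|_{\dot H^{-1}}\le C5^{-j},\quad\|w_j\|_\infty+\|\partial_sw_j\|_\infty\le C5^{-j},\quad\|\nabla w_j\|_\infty\le C. \tag{6.1}$$

**Theorem 6.1** (Exact order). Let $d\ge2$ and $0<\gamma\le1$. There are $f\in C^\infty(\mathbb T^d)$ and $c>0$ with the following property. For every large $n$, there are layers $L_k,\widetilde L_k$ ($0\le k<m$) of step $n^{-2}$ such that:

- all kernels lie between $G/2$ and $3G/2$;
- $L_k$ and $\widetilde L_k$ have the same moments, with $\|a_k\|_{C^{0,\gamma}}\le1$ and $b_k=\sigma^2I$;
- $\|L_{m-1}\cdots L_0f-\widetilde L_{m-1}\cdots\widetilde L_0f\|\ge c\,n^{-2\gamma/(1+\gamma)}$.

The depth $m$ is $O(n^2)$ for $\gamma<1$, and $O(n^2\log n)$ for $\gamma=1$.

*Proof.* It suffices to treat $d=2$, since further variables can be left inactive. Take $f=\rho_0(0)$. For a small $\epsilon>0$, let $J$ be the largest integer with $h5^{(1+\gamma)J}\le\epsilon$.

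Both networks begin with the same $J$ stages. Stage $j<J$ consists of $m_j=\lceil\Lambda5^{(\gamma-1)j}/h\rceil$ layers of the form (2.3), with drifts
$$a=\frac{w_j(l/m_j)}{hm_j},\qquad0\le l<m_j .$$
By (6.1), a fixed large $\Lambda$ ensures that $\|a\|_{C^{0,\gamma}}\le1$ and $\sum|a_i|\le\frac12$.

Consider one such layer. Put $s_0=l/m_j$, $s_1=(l+1)/m_j$ and $\theta=\rho_j(s_0)$. Then
$$L\theta-\rho_j(s_1)=(G_h*\theta-\theta)-h\operatorname{div}\big(a(G_h*\theta-\theta)\big)+\operatorname{div}\int_{s_0}^{s_1}\big((w_j\rho_j)(s)-(w_j\rho_j)(s_0)\big)ds .$$
Each term has the form $h\operatorname{div}Y$ with $\|Y\|\le Ch5^j$. For the first, use $|\widehat G(h\xi)-1|\le Ch^2|\xi|^2$. For the second, use $\|G_h*\theta-\theta\|\le Ch5^j$. For the third, (6.1) gives $\|Y\|\le Ch^{-1}m_j^{-2}5^{-j}\le Ch5^j$.

We also have $\|L\theta-\rho_j(s_1)\|\le Ch5^j+C/m_j\le Ch5^j$. Splitting frequencies at $h|\xi|=1$ therefore gives $[L\theta-\rho_j(s_1)]_*\le Ch5^j$. By Proposition 2.2(iii), the output $g$ of the common stages satisfies
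$$\|g-\rho_J(0)\|^2\le C\sum_{j<J}m_jh^25^{2j}\le C\epsilon .$$
Fix $\epsilon$ so that this distance is at most $\frac14$.

By the first two bounds in (6.1), the part of $\rho_J(0)$ in a suitable annulus $C_1^{-1}5^J\le|\xi|\le C_15^J$ has norm at least $\frac34$. Hence, for $i=1$ or $i=2$, the part of $g$ in
$$\Gamma=\{C_1^{-1}5^J\le|\xi|\le C_15^J,\ |\xi_i|\ge|\xi|/2\}$$
has norm at least $\frac14$.

Put $\eta=h5^J\asymp h^{\gamma/(1+\gamma)}$ and $m'=\lceil\eta^{-2}\rceil$. Append $m'$ layers with kernel $G$ to the first network, and $m'$ layers with kernel $G+c_0\partial_i^3G$ to the second, where $c_0>0$ is small and fixed. These kernels have the same moments through order two. The multipliers of the appended parts differ by
$$\widehat G(h\xi)^{m'}\Big(\big(1-\mathrm ic_0h^3\xi_i^3\big)^{m'}-1\Big).$$
On $\Gamma$, for large $n$, the first factor is bounded below by a positive constant, and the second has modulus comparable to $m'\eta^3\asymp\eta$. Parseval's identity gives the lower bound. The total depth $m'+\sum_{j<J}m_j$ has the stated order. ∎

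## 7. Necessity of the Kernel Conditions

Without (K4), or without the lower bound in (K5), a kernel can sample fine oscillations of the drift unevenly. We magnify the resulting bias by a cascade of alternating shears, a device used in [5, 10].

**Theorem 7.1** (Counterexamples). There are a continuous divergence-free field $a$ on $\mathbb T^3$, a smooth function $f$, an integer $T$, and three KKNO sequences $\mathcal L_{n,0},\mathcal L_{n,1},\mathcal L_{n,2}$ with moments $a$ and $\sigma^2I$, such that:

- $\mathcal L_{n,0}$ satisfies (K4) and (K5);
- $\mathcal L_{n,1}$ satisfies (K5);
- $\mathcal L_{n,2}$ satisfies (K4) and the upper bound in (K5);
- $\displaystyle\limsup_{n\to\infty}\|\mathcal L_{n,i}^{Tn^2}f-\mathcal L_{n,0}^{Tn^2}f\|>0$ for $i=1,2$.

*Proof. Step 1: the drift.* Write $x=(\tau,y,z)$. Let $q_j$ denote the coordinate $z$ for even $j$ and $y$ for odd $j$, and let $\mathbf e_j$ be its unit vector. Put $\epsilon_j=2^{-j-4}$ and $S(t)=\operatorname{sign}\sin2\pi t$, with value $1$ at the zeros of the sine.

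For $j\ge1$, choose a smooth odd $1$-periodic function $s_j$ with $|s_j|\le1$ that equals $S$ at distance at least $\epsilon_j$ from $\frac12\mathbb Z$. Let $\alpha_j,\beta_j$ be smooth bumps of integral one and height at most $C2^j$, supported respectively in the left and right halves of $(2^{-j-1},2^{-j})$. Define
$$U_j=\frac{\delta_{j-1}}4\beta_j(\tau)\,s_j(q_j/\delta_j)\,\mathbf e_{j-1},\qquad Z_j=\frac{3\pi}4\delta_j\,\alpha_j(\tau)\sin(2\pi\tau/h_j)\,\mathbf e_j .$$
Here $\delta_0=1$, $1/\delta_j\in\mathbb N$, $\delta_{j+1}\le\epsilon_j\delta_j$ and $h_j=n_j^{-2}$. The parameters will be chosen in the order $\delta_1,h_1,\delta_2,h_2,\dots$.

These fields have disjoint supports, and their amplitudes tend to zero. Thus
$$V=(1,0,0)+\sum_{j\ge1}(U_j+Z_j)$$
is continuous, divergence free, and bounded independently of the choices. Put $a=-3V/(4T)$, with $T$ so large that $\sum|a_i|\le\frac12$.

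*Step 2: the kernels.* Let $\kappa_0$ be the kernel (2.2), and put
$$\kappa_1=\kappa_0\cdot\big(1+\tfrac13S(\tau/h-v_1)\big),\qquad\kappa_2=\kappa_0\cdot\big(1+S(\tau/h)S(\tau/h-v_1)\big).$$
The Fourier transform of $M_3$ has triple zeros on $2\pi\mathbb Z\setminus\{0\}$. By Poisson summation,
$$\int p(v)\zeta(v_1)\kappa_0\,dv=\Big(\int_0^1\zeta\Big)\int p(v)\kappa_0\,dv \tag{7.1}$$
for every polynomial $p$ of degree at most two and every bounded $1$-periodic $\zeta$. Thus all three kernels satisfy (K1)–(K3) with the same moments. The stated kernel bounds are immediate.

With $S_h(x)=S(\tau/h)$, we have $\mathcal L_{n,2}g=\mathcal L_{n,0}g+S_h\mathcal L_{n,0}(S_hg)$. The last term has integral zero by (2.3). Indeed, $G_h*S_h=0$, the component $a_1$ is constant, and $(a_2,a_3)$ is divergence free in $(y,z)$ for each $\tau$. So $\kappa_2$ satisfies (K4).

*Step 3: the effective flows.* The smooth field
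$$V_j=(1,0,0)+\sum_{l\le j}U_l+\sum_{l<j}Z_l$$
is fixed before $h_j$ is chosen. For $n=n_j$, uniformly in $x$,
$$\mathcal L_{n,i}V=V_j+c_i\delta_j\alpha_j\mathbf e_j+O(h_j+\delta_{j+1}/h_j), \tag{7.2}$$
where $c_0=0$, $c_1=\frac12$ and $c_2=\frac32S_h(x)$. The implied constant depends only on choices made before $h_j$.

To see this, note that the operator changes $V_j$ by $O(h_j)$. The term $Z_j$ is evaluated by (7.1), using $\int_0^1S(t)\sin2\pi t\,dt=2/\pi$. One integration by parts in $v_2$ or $v_3$ bounds the contribution of $U_{j+1}$ by $O(\delta_{j+1}/h_j)$. The sum of the remaining fields is $O(\delta_{j+1})$.

Let $X_k$ be the Markov chain on $\mathbb R^3$ with transition operator $\mathcal L_{n,i}$ and $X_0=x$. For $i=2$, the sign $S_h(X_k)$ is constant along the chain. Both
$$h^{-1}(X_{k+1}-X_k)+a(X_k)\quad\text{and}\quad V(X_{k+1})-\mathcal L_{n,i}V(X_k)$$
are martingale differences with bounded second moments. Therefore, for $k\le T/h$,
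$$X_k=x+\frac{3h}{4T}\sum_{l<k}\mathcal L_{n,i}V(X_l)+O_{L^2(\mathbb P)}(\sqrt h).$$

Let $\Phi_{j,i}(x)$ be the position at time $\frac34$ of the trajectory of $V_j+c_i\delta_j\alpha_j\mathbf e_j$ starting from $x$, with $c_i$ frozen at its initial value. Take $f(x)=e^{2\pi\mathrm iz}$. By (7.2) and Gronwall's inequality, we can choose $h_j$ and then $\delta_{j+1}$ so small that, whatever the later choices,
$$\|\mathcal L_{n_j,i}^{Tn_j^2}f-f\circ\Phi_{j,i}\|_\infty\le\tfrac14\qquad(i=0,1,2). \tag{7.3}$$

*Step 4: separation.* Start with $\tau\in(-\frac14,0)$, and compare the trajectory for $i=0$ with the one for $i=1$ or $2$. Both cross the shears $U_j,\dots,U_1$ once, in that order. The fields $Z_l$ with $l<j$ translate them equally.

Call $x$ *good* if, for each $l\le j$, the trajectory for $i=0$ enters $U_l$ with $\operatorname{dist}(q_l/\delta_l,\frac12\mathbb Z)\ge2\epsilon_l$. The flow preserves area in $(y,z)$. Hence the good points have measure at least $\frac14(1-\sum_{l\ge1}8\epsilon_l)=\frac18$.

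For good $x$, we claim that on entry to $U_l$ the two values of $q_l$ differ by an odd multiple of $\delta_l/2$, up to an error of at most $\epsilon_l\delta_l$. For $l=j$, the difference is exactly $c_i\delta_j$. If the claim holds for $l$, then $s_l$ takes the opposite values $\pm1$ on the two trajectories. So $U_l$ changes the difference in $q_{l-1}$ by exactly $\pm\delta_{l-1}/2$. Earlier changes in that difference total at most
$$\tfrac32\sum_{k\ge l+1}\delta_k\le\epsilon_{l-1}\delta_{l-1}.$$
This proves the claim by downward induction.

The same step for $l=1$ shows that the final $z$-coordinates differ by $\pm\frac12$, up to $\frac1{16}$. Thus $|f\circ\Phi_{j,i}-f\circ\Phi_{j,0}|\ge\frac32$ at good points. By (7.3), the two network outputs differ by at least $1$ on a set of measure at least $\frac18$, for every $j$. ∎

## 8. Neural Network Interpretation and Comparisons

### 8.1 Layer design

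Among layers satisfying (K4) and (K5), choosing $a$ and $b$ fixes the asymptotic behavior of a network at all depths. The rest of the kernel may be changed freely from point to point and from layer to layer. This justifies the moment-based design principle of [11] in that class, under its original continuity assumption. Theorem 7.1 shows that (K1)–(K3) alone do not justify it.

### 8.2 Comparison with earlier estimates

| Result | Drift | Time range | Comparison object |
|---|---|---|---|
| Semigroup approximation [2, 17] | Well-posed limit | Bounded | Limit semigroup |
| Upwind schemes [8, 15] | Lipschitz or Sobolev | Bounded | Unique transport solution |
| Stochastic modified equations [14] | Regular | Bounded | Diffusion |
| Uniform-in-time versions [9, 13] | Gradient of a smooth, strongly convex function | All times | Diffusion or its expansion |
| Theorem 5.1, under (K4) and (K5) | Continuous, divergence free | All times | Equation (3.1) |

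Our estimates are in integral norms, and we make no claim in the uniform norm. The lower bound of Theorem 6.1 uses drifts that depend on the layer and on $n$. Whether the same order is attained by one fixed drift remains open.
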